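# Limits on the accuracy of eigenvectors and singular vectors computed using mixed-precision preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds of Zhou, Tisseur, and Webb for mixed-precision Jacobi algorithms involve the scaled condition number of a preconditioned matrix. We determine how small this number and the eigenvector error can be made. We allow any algorithm that sees a real matrix through adaptive passes, each returning polynomially many affine functions of the entries, evaluated exactly and then rounded. For every symmetric matrix spectrum with distinct eigenvalues and every sequence of precisions, a scalar recursion gives the best attainable error in each eigenvector, up to polynomial factors in the error and the precisions. The lower bound holds with high probability for Haar distributed eigenvectors, and an algorithm using exact arithmetic between passes attains it. Under backward error assumptions, it follows that the mixed-precision Jacobi eigensolver is optimal among two-pass algorithms for sufficiently small eigenvalues, apart from polynomial factors and an additive unit roundoff. We also prove lower bounds for singular vectors and for arbitrary preconditioners. The vector lower bounds concern inputs known beyond working precision; an explicit example produces the same error from a working-precision input.

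## 1. Introduction

The mixed-precision Jacobi algorithms of [5] and [12] compute a numerically orthogonal preconditioner from a copy of $A$ at a low precision $u_\ell$. They form the preconditioned matrix $\tilde A$ at a high precision, round it to the working precision $u$, and finish with Jacobi rotations. Zhou, Tisseur, and Webb [13, Thms. 3.2 and 2.3] bound the errors in the resulting eigenvectors and singular vectors by

$$
\sin\angle(q_k,\hat q_k)\lesssim u\Big(1+\frac{\kappa_2^S(\tilde A)}{\operatorname{evrg}(A,k)}\Big),\qquad
\sin\angle(v_k,\hat v_k)\lesssim u\Big(1+\frac{\kappa_2^D(\tilde A)}{\operatorname{svrg}(A,k)}\Big).\tag{1.1}
$$

Here $\lesssim$ hides a polynomial in the dimensions, $\kappa_2^S$ is the condition number after symmetric scaling to unit diagonal, and $\kappa_2^D$ is the condition number after scaling to unit columns. The relative gaps are

$$
\operatorname{evrg}(A,k)=\min_{j\ne k}\frac{|\lambda_k-\lambda_j|}{\sqrt{\lambda_k\lambda_j}},\qquad
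\operatorname{svrg}(A,k)=\min\Big\{2,\min_{j\ne k}\frac{|\sigma_k-\sigma_j|}{\sigma_k}\Big\}.
$$

The scaled condition numbers in (1.1) are observed to be much smaller than $\kappa_2(A)$, and [5] gives a sufficient condition for $\kappa_2^S(\tilde A)$ to be moderate. This leaves open how much a better preconditioner, or a better use of the high-precision product, could gain.

Demmel and Veselić [4] studied the accuracy to which one entrywise rounding of a matrix determines its eigensystem. Repeated rounding of accurately formed products underlies Rump's inversion method [9], and repeated accurate products drive the eigenvector refinement of Ogita and Aishima [7]. These are upper bounds. The lower bounds closest to ours count exact matrix–vector products [11] or rounds of linear measurements with additive Gaussian noise [6]; see [8] for the general theory of noisy information. The bounds in [6] and [11] rest on there being too few measurements to read the matrix. Here a single pass can read every entry, and rounding is the only obstacle. From this literature we borrow the device of fixing a random input and following an adaptive algorithm round by round.

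Our contributions are as follows. Theorem 2.3 gives matching bounds on the eigenvector error for any spectrum and any number of passes. For the two passes used in [13], with $A$ positive definite, the answer is governed by

$$
\nu=\max_j\min\Big\{\lambda_j,\frac{(u_\ell\lambda_1)^2}{\lambda_j}\Big\}\in[u_\ell^2\lambda_1,\;u_\ell\lambda_1].\tag{1.2}
$$

For Haar distributed eigenvectors, the best scaled condition number obtainable from the low-precision copy is of order $1+\nu/\lambda_n$. Under the backward error assumptions stated below, this number can be replaced in (1.1) by $1+\nu/\lambda_k$. When $\lambda_k\le\nu/4$, no two-pass algorithm improves further on the term containing the gap (Theorem 2.4). For the SVD with Haar distributed singular vectors, the best scaled condition number is of order $1+u_\ell\kappa_2(A)$, whatever the singular values (Theorem 3.1).

We consider only simple eigenvalues and singular values, and we idealize the high-precision product as exact. The polynomial factors are not optimized, so the results describe the dependence on the precisions and the spectrum rather than on the dimension. The vector lower bounds cannot hold for inputs representable at working precision, since one pass at that precision reads such an input exactly.

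Section 2 treats eigenvectors and section 3 treats singular vectors. Section 4 gives examples and deals with working-precision inputs, and section 5 concludes.

## 2. Attainable accuracy of the eigenvectors

Throughout this section $A=Q\Lambda Q^T$, where $Q=[q_1,\dots,q_n]$ is orthogonal, $n\ge2$, and $\lambda_1>\dots>\lambda_n$. Unmarked norms are 2-norms, and $C$ denotes absolute constants.

### 2.1. Passes and assumptions

Let $\operatorname{fl}_u$ denote rounding to nearest in a binary format with unit roundoff $u$ and unbounded exponent range.

**Definition 2.1.** In a *pass at precision $u$*, an algorithm chooses at most $N$ real affine functions $f$ of the entries of $A$, called queries, and receives the numbers $\operatorname{fl}_u(f(A))$. A *$T$-pass algorithm* makes passes at precisions $u_1,\dots,u_T$ and has no other access to $A$. Its queries and output may be arbitrary measurable functions of earlier answers, of a random seed, and of the spectrum.

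Rounding $A$, a product $X^TAY$, or a residual $AX-X\Theta$ is a pass. With the product formed exactly, the algorithms of [13] are two-pass algorithms with precisions $(u_\ell,u)$.

Fix $k$, and let $d_j=|\lambda_j-\lambda_k|$ and $g=\min_{j\ne k}d_j$. Define

$$
\Phi_r(\mu)=\max\Big\{r^2\mu,\ \max_{j:\,d_j>0}\min\Big\{d_j,\frac{r^2\mu^2}{d_j}\Big\}\Big\}.
$$

For $\mathbf r=(r_1,\dots,r_T)$, put

$$
\mu_0=\max_jd_j,\qquad \mu_t=\Phi_{r_t}(\mu_{t-1}),\qquad
\varepsilon_k(\mathbf r)=\min\{1,\sqrt{\mu_T/g}\}.\tag{2.1}
$$

We write $\mu_t(\mathbf r)$ when needed. These quantities are nondecreasing in every $r_t$. The following algorithm, which does not use the spectrum, will attain the error $\varepsilon_k$ for all $k$ simultaneously.

> **Algorithm 1.** Set $X=I$. For $t=1,\dots,T$:
>
> 1. With $Y=X^TAX$, query $y_{ij}$ for $i<j$ and $y_{ii}-y_{i+1,i+1}$ for $i<n$, at precision $u_t$.
> 2. Form the symmetric matrix $\hat Y$ with $\hat y_{nn}=0$ whose off-diagonal entries and successive diagonal differences are the answers.
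> 3. Compute exactly an orthogonal eigenvector matrix $Z$ of $\hat Y$, ordered by decreasing eigenvalues, and set $X\leftarrow XZ$.

For the eigensolver of [5], [13], with preconditioner $\tilde Q$ and $\tilde A=\tilde Q^TA\tilde Q$, we use the following hypotheses. They are needed only in Theorem 2.4(a).

**Assumption 2.2.** For a polynomial $p_1=p_1(n)\ge1$, we have $u\le u_\ell\le1/(64p_1)$ and the following.

- (A1) $\|\tilde Q^T\tilde Q-I\|\le p_1u$, and the orthogonal polar factor of $\tilde Q$ diagonalizes a symmetric matrix within distance $p_1u_\ell\|A\|$ of $A$.
- (A2) The computed vector $\hat q_k$ is within $p_1u$ of $\tilde Qz_k$, where $z_k$ is a unit eigenvector for the $k$th largest eigenvalue of $\tilde A+\Delta$, with $\Delta$ symmetric and $|\Delta_{ij}|\le p_1u\sqrt{\tilde a_{ii}\tilde a_{jj}}$.

Condition (A1) expresses backward stability of the low-precision solver. Condition (A2) is the backward error statement used in [13, sect. 3.3].

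Our main results are the next two theorems. Their lower bounds are proved in section 2.2 and their upper bounds in section 2.3.

**Theorem 2.3.** *Let $\mathbf u=(u_1,\dots,u_T)$, $0<\delta<1$, and $p=(2nNT/\delta)^c$, where $c$ is a sufficiently large absolute constant.*

*(a) Let $Q$ be Haar distributed. If a $T$-pass algorithm returns a nonzero vector $\hat q$, then with probability at least $1-\delta$,*

$$
\sin\angle(q_k,\hat q)\ge p^{-1}\varepsilon_k(\mathbf u/p).
$$

*If $\lambda_n>0$ and it returns a nonsingular matrix $X$, then, taking $k=n$ in (2.1), with probability at least $1-\delta$,*

$$
\kappa_2^S(X^TAX)\ge p^{-1}\mu_T(\mathbf u/p)/\lambda_n.
$$

*(b) Suppose that $r_t=64n^5u_t\le1$ for all $t$. For every $Q$ and $k$, the output $X=[x_1,\dots,x_n]$ of Algorithm 1 satisfies*

$$
\sin\angle(q_k,x_k)\le\sqrt n\,\varepsilon_k(\mathbf r).
$$

*If $\lambda_n>0$, then also $\kappa_2^S(X^TAX)\le4n^4(1+\mu_T(\mathbf r)/\lambda_n)$, with $k=n$.*

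For $N=n^2$ and fixed $\delta$, the two bounds differ by a polynomial factor and by $O(\log(nT))$ bits of precision per pass.

**Theorem 2.4.** *Let $\lambda_n>0$ and let $\nu$ be given by (1.2).*

*(a) Under Assumption 2.2,*

$$
\kappa_2^S(\tilde A)\lesssim1+\frac{\nu}{\lambda_n},\qquad
\sin\angle(q_k,\hat q_k)\lesssim u\Big(1+\frac{\lambda_k+\nu}{g}\Big).
$$

*(b) Let $Q$ be Haar distributed. Every nonsingular $X$ computed from $\operatorname{fl}_{u_\ell}(A)$ satisfies $\kappa_2^S(X^TAX)\gtrsim1+\nu/\lambda_n$ with probability at least $0.99$. If $\lambda_k\le\nu/4$, every two-pass algorithm with precisions $(u_\ell,u)$ and $N=n^2$ satisfies*

$$
\sin\angle(q_k,\hat q)\gtrsim\min\{1,u\nu/g\}
$$

*with probability at least $0.99$.*

In particular, if $\lambda_n\le\nu/4$ and $\lambda_{n-1}\le3\lambda_n$, then the first bound in (1.1) for $k=n$ is of order $u\nu/g$. Whenever it is below 1, it is optimal among these algorithms.

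### 2.2. Bounding the error from below

We write $Q$ as a product of independent random rotations. Each rotation determines the answers in one pass and is too small to affect earlier passes. The last rotation affects no answer at all. We need the following fact about rounding, which is proved in Appendix B.

**Lemma 2.5.** *Let $h$ be a real trigonometric polynomial of degree at most 2, let $0<\theta\le1$ and $0<\gamma<1$, and let $\phi$ be uniform on $[0,\theta]$. With probability at least $1-C\gamma^{1/4}$, the function $\operatorname{fl}_u$ is constant on $[h(\phi)-\rho,h(\phi)+\rho]$, where*

$$
\rho=\gamma^3u\big(\theta|h'(0)|+\theta^2|h''(0)|\big).
$$

#### 2.2.1. One rotation

A *state* is a triple $(l,J,\theta)$ with $k\in J$, $l\notin J$, $0<\theta\le1$, and $d_j\le d_l/2$ for all $j\in J$. Its random rotation is

$$
G=\exp(\phi S),\qquad S=ze_l^T-e_lz^T.\tag{2.2}
$$

Here $z$ is uniform among unit vectors supported on $J$, and $\phi$ is independent of $z$ and uniform on $[0,\theta]$. For symmetric $F$, let $b=F_{Jl}$ and $B=F_{JJ}-F_{ll}I$, and define

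$$
\omega(F)=d_l\theta\|b\|+d_l\theta^2\|B\|.
$$

A state $(l',J',\theta')$ *follows* $(l,J,\theta)$ *at rate* $r\le1$ if $J'\subseteq J$ and one of the following holds:

$$
l'=l\ \text{ and }\ \theta'\le r\theta,\qquad\text{or}\qquad
l'\in J\ \text{ and }\ d_{l'}\theta'\le r\,d_l\theta^2.
$$

**Lemma 2.6.** *Let $h(\phi)=\operatorname{tr}(FG\Lambda G^T)+a$ with $a$ real, and let $0<\gamma<1$.*

1. *For all $z$ and $\phi$, $\omega(G^TFG)\le e^4\omega(F)$ and $|h(\phi)-h(0)|\le3e^4\omega(F)$.*
2. *With probability at least $1-C\gamma^{1/4}$, $\operatorname{fl}_u$ is constant within distance $\gamma^5u\,\omega(F)/n$ of $h(\phi)$.*
3. *If a second state follows at rate $r$, its seminorm satisfies $\omega'(F)\le3r\,\omega(F)$.*

*Proof.* Write $d=d_l$ and identify $z$ with its restriction to $J$. The matrix $F(\phi)=G^TFG$ has derivative $F(\phi)S-SF(\phi)$, so its blocks satisfy

$$
\frac{db}{d\phi}=Bz,\qquad \frac{dB}{d\phi}=-bz^T-zb^T-2(b^Tz)I.
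$$

Hence $\omega(F(\phi))$ grows at a rate of at most $d\theta\|B\|+4d\theta^2\|b\|\le(4/\theta)\,\omega(F(\phi))$. Gronwall's inequality gives the first bound in part 1.

Let $M=\lambda_lI-\Lambda_{JJ}$. Its diagonal entries $m_j$ have a common sign and moduli in $[d/2,3d/2]$. Computing $S\Lambda-\Lambda S$ gives

$$
h'(\phi)=2b(\phi)^TMz,\qquad h''(0)=2z^TBMz.
$$

Thus $|h'|\le3d\|b(\phi)\|\le3e^4\omega(F)/\theta$, which completes part 1.

For part 2, write $z=\xi/\|\xi\|$ with $\xi$ standard Gaussian. We have $\mathbb E(b^TM\xi)^2\ge d^2\|b\|^2/4$. The symmetric part of $BM$ has entries $B_{ij}(m_i+m_j)/2$, so $\mathbb E(\xi^TBM\xi)^2\ge d^2\|B\|^2/4$.

The Carbery–Wright inequality [2] states that every polynomial $P$ of degree at most 2 satisfies

$$
\Pr\big(|P(\xi)|<\gamma(\mathbb EP(\xi)^2)^{1/2}\big)\le C\gamma^{1/2}.
$$

Also $\Pr(\|\xi\|^2>n/\gamma)\le\gamma$. Therefore, outside an event of probability $C\gamma^{1/2}$,

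$$
\theta|h'(0)|+\theta^2|h''(0)|\ge\gamma^2\omega(F)/n.
$$

For fixed $z$, the function $h$ is a trigonometric polynomial of degree at most 2. Lemma 2.5 now gives part 2.

Part 3 is immediate if $l'=l$. If $l'\in J$, then $\|F_{J'l'}\|\le\|B\|$ and $\|F_{J'J'}-F_{l'l'}I\|\le2\|B\|$. Hence $\omega'(F)\le3d_{l'}\theta'\|B\|\le3r\,\omega(F)$. ∎

#### 2.2.2. A chain of rotations

**Proposition 2.7.** *Let $p_0=(2nNT/\delta)^{c_0}$, with $c_0$ a sufficiently large absolute constant. Let $(l_t,J_t,\theta_t)$, $0\le t\le T$, be states such that $J_T=\{k\}$ and state $t$ follows state $t-1$ at rate $r_t=u_t/p_0$. For Haar distributed $Q$ and any $T$-pass algorithm, each of the following holds with probability at least $1-\delta$.*

1. *A nonzero output vector $\hat q$ satisfies $\sin\angle(q_k,\hat q)\ge\theta_T/p_0$.*
2. *A nonsingular output $X$, with columns $x_i$ and with $y_i^T$ the rows of $X^{-1}$, satisfies $|x_i^Tq_{l_T}|\,|y_i^Tq_k|\ge\theta_T/p_0$ for some $i$.*

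*Proof.* Condition on the seed. Let $Q_0$ be Haar distributed, and let $G_0,\dots,G_T$ be the rotations of the states, all independent. Set $Q_{t+1}=Q_tG_t$ and $A_t=Q_t\Lambda Q_t^T$. Since $Q_{T+1}$ is Haar distributed, we may take $A=A_{T+1}$.

Consider a simulated run in which pass $t$ is answered using $A_t$. Its output does not depend on $G_T$, and its queries in pass $t$ depend only on $Q_0,G_0,\dots,G_{t-2}$. Condition on these variables, and let $f(A)=\operatorname{tr}(FA)+a$ be one such query, with $F$ symmetric. Put $F_s=Q_s^TFQ_s$, and let $\omega_s$ be the seminorm of state $s$.

Take $\gamma=(\delta/(CNT))^4$ with $C$ large, and take $c_0$ so large that $p_0\ge18e^8n/\gamma^5$. By part 2 of Lemma 2.6, applied to $G_{t-1}$, with probability at least $1-\delta/(2NT)$ the function $\operatorname{fl}_{u_t}$ is constant within distance

$$
\rho=\gamma^5u_t\,\omega_{t-1}(F_{t-1})/n
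$$

of $f(A_t)$. By parts 1 and 3,

$$
\omega_s(F_s)\le3r_s\,\omega_{s-1}(F_s)\le3e^4r_s\,\omega_{s-1}(F_{s-1}),
$$

and $3e^4r_s\le1/2$. Consequently

$$
|f(A)-f(A_t)|\le3e^4\sum_{s=t}^T\omega_s(F_s)\le18e^8r_t\,\omega_{t-1}(F_{t-1})\le\rho.
$$

A union bound shows that, with probability at least $1-\delta/2$, every simulated answer is also the correct answer for $A$. On this event the true and simulated runs coincide.

It remains to prove the two claims for the simulated output. Condition on everything except the angle $\phi$ of $G_T$. The output is then fixed, while $q_k$ and $q_{l_T}$ rotate through $\phi$ in their common plane.

Suppose that two angles $\phi,\phi'$ both give $\sin\angle(q_k,\hat q)\le\gamma\theta_T$. The triangle inequality for sines [13, Lem. A.1] gives $\sin|\phi-\phi'|\le2\gamma\theta_T$, so $|\phi-\phi'|\le\pi\gamma\theta_T$. Such angles therefore have probability at most $\pi\gamma$, which proves the first claim.

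For the second, let $v=Q_Te_k$. Since $\sum_i(x_i^Tv)(y_i^Tv)=1$, some $i$ has $|x_i^Tv||y_i^Tv|\ge1/n$. At $\phi=0$, the function $x_i^Tq_{l_T}$ has derivative $\pm x_i^Tv$, and $y_i^Tq_k$ has value $y_i^Tv$. By Lemma A.1, outside an event of probability $C\gamma^{1/4}$,

$$
|x_i^Tq_{l_T}|\ge\gamma\theta_T|x_i^Tv|,\qquad |y_i^Tq_k|\ge\gamma|y_i^Tv|.
$$

Their product is at least $\gamma^2\theta_T/n\ge\theta_T/p_0$. ∎

#### 2.2.3. Choosing the states

*Proof of Theorem 2.3(a).* Choose an index set $L$ greedily. It starts with an index $l_*$ such that $d_{l_*}=g$, and each further member has the smallest distance that is at least twice the preceding one. Every positive $d_j$ then lies in $[d_l,2d_l)$ for some $l\in L$.

Let $\bar\mu_t$ be the recursion (2.1) restricted to $L$, with $r_t=u_t/p_0$. Induction gives

$$
\mu_t(\mathbf r/2)\le2\bar\mu_t.\tag{2.3}
$$

Indeed, if $\mu\le2\bar\mu$ and $d_l\le d_j<2d_l$, then $(r/2)^2\mu\le r^2\bar\mu$ and

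$$
\min\{d_j,(r/2)^2\mu^2/d_j\}\le2\min\{d_l,r^2\bar\mu^2/d_l\}.
$$

We use $J_t=\{k\}\cup\{j\in L:d_j<d_{l_t}\}$ for $t<T$, and $J_T=\{k\}$. Start with the farthest index $l_0\in L$ and $\theta_0=1$. Suppose that the current state has $d_l\theta^2=\bar\mu_{t-1}$. Two kinds of move are allowed:

- Keep $l$ and take the angle $r_t\theta$. The new value of $d_l\theta^2$ is $r_t^2\bar\mu_{t-1}$.
- Move to $j\in L$ with $d_j<d_l$ and take the angle $\min\{1,r_t\bar\mu_{t-1}/d_j\}$. The new value is $\min\{d_j,r_t^2\bar\mu_{t-1}^2/d_j\}$.

An index with $d_j\ge d_l\ge\bar\mu_{t-1}$ contributes at most $r_t^2\bar\mu_{t-1}$ to the recursion. The best move therefore attains $\bar\mu_t$.

For the scaled condition number, take $k=n$ and make the best move at every step. Let $D^2$ be the diagonal part of $X^TAX$, and let $H=D^{-1}X^TAXD^{-1}$. We have $\lambda_{\max}(H)\ge1$. The Rayleigh quotient of $H$ at $DX^{-1}q_n$ gives, for all $i$ and $l$,

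$$
\kappa_2^S(X^TAX)\ge\frac{(x_i^TAx_i)(y_i^Tq_n)^2}{\lambda_n}
\ge\frac{\lambda_l}{\lambda_n}(x_i^Tq_l)^2(y_i^Tq_n)^2.\tag{2.4}
$$

Since $\lambda_{l_T}\ge d_{l_T}$, Proposition 2.7 gives the lower bound $\bar\mu_T/(p_0^2\lambda_n)$.

For the eigenvector, let $t_*$ be the first $t$ with $r_t\bar\mu_{t-1}<g$, or let $t_*=T$ if there is none. Then $\bar\mu_{t_*-1}\ge g$. Make the best moves before step $t_*$. At that step move to $l_*$ with angle $\min\{1,r_{t_*}\bar\mu_{t_*-1}/g\}$, and keep $l_*$ afterwards. If the index is already $l_*$, then $\bar\mu_{t_*-1}=g$ and this is a move of the first kind.

If no such $t$ exists, then $\theta_T=1$. Otherwise $\bar\mu_{t_*}=g\theta_{t_*}^2<g$, and $\bar\mu_t=r_t^2\bar\mu_{t-1}$ for $t>t_*$. In both cases $\theta_T\ge\min\{1,\sqrt{\bar\mu_T/g}\}$. Proposition 2.7 and (2.3) prove both assertions for any $p\ge2p_0^2$. ∎

*Proof of Theorem 2.4(b).* Suppose that $\lambda_k\le\nu/4$, and let $j$ attain the maximum in (1.2). Then $\lambda_j\ge4\lambda_k$, so $\frac34\lambda_j\le d_j\le\lambda_j$ and $\mu_0\ge\frac34\lambda_1$. Hence $\mu_1(u_\ell/p)\ge\nu/(2p^2)$.

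The nearest eigenvalue gives $\mu_2\ge\min\{g,r_2^2\mu_1^2/g\}$, so $\varepsilon_k\ge\min\{1,r_2\mu_1/g\}$. Apply Theorem 2.3(a) with $T=2$ for the vector, and with $T=1$ and $k=n$ for the condition number. If $\lambda_n>\nu/4$, the condition number bound is trivial. ∎

### 2.3. Bounding the error from above

In this section the distances $d_j=|\lambda_j-\alpha|$, and hence $\Phi_r$, may be measured from any real center $\alpha$. For $\mu>0$, put

$$
w_j=d_j+\mu,\qquad \|v\|_\mu^2=\sum_jw_j(q_j^Tv)^2.
$$

Call an orthogonal matrix $X$ *$\mu$-graded* if

$$
(x_i^Tq_j)^2\max\{d_i,d_j\}\le2\min\{d_i,d_j\}+\mu\qquad\text{for all }i,j.
$$

Then $(x_i^Tq_j)^2\max\{w_i,w_j\}\le2\min\{w_i,w_j\}$, and the Cauchy–Schwarz inequality gives

$$
\|x_i\|_\mu^2\le2nw_i,\qquad \sum_iw_i(x_i^Tv)^2\le2n^2\|v\|_\mu^2.\tag{2.5}
$$

There are two consequences. First,

$$
|\Delta_{ij}|\le\zeta\sqrt{w_iw_j}\ \text{ for all }i,j
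\quad\Longrightarrow\quad
|v^TX\Delta X^Ty|\le2n^3\zeta\|v\|_\mu\|y\|_\mu.\tag{2.6}
$$

Second, suppose that $A$ is positive definite and $0\le\alpha\le\lambda_n$. Then $x_i^TAx_i\le\alpha+2nw_i$, so $\sum_i(x_i^TAx_i)(x_i^Tv)^2\le4n^3v^T(A+\mu I)v$. A positive definite matrix with unit diagonal has norm at most $n$, and hence

$$
\kappa_2^S(X^TAX)\le4n^4(1+\mu/\lambda_n).\tag{2.7}
$$

The next lemma is a weighted form of the residual argument of Davis and Kahan [3].

**Lemma 2.8.** *Let $E$ be symmetric with $|v^TEy|\le\eta\|v\|_\mu\|y\|_\mu$ for all $v,y$, where $\eta\le1/8$. Let $(\beta_i,z_i)$ be orthonormal eigenpairs of $A+E$ in decreasing order. Then*

$$
|\beta_i-\lambda_i|\le\eta w_i,\qquad
|\beta_i-\lambda_j|\,|z_i^Tq_j|\le\eta\sqrt{9w_iw_j/7},\tag{2.8}
$$

*and $[z_1,\dots,z_n]$ is $\Phi_{8\eta}(\mu)$-graded.*

*Proof.* Shift so that $\alpha=0$, and let $|A|=(A^2)^{1/2}$. The matrix $A+E$ lies between $A\pm\eta(|A|+\mu I)$ in the semidefinite order. The maps $x\mapsto x\pm\eta(|x|+\mu)$ are increasing, so Weyl's monotonicity theorem gives the first inequality.

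Let $s=\operatorname{sign}(A)z_i$, with $\operatorname{sign}(0)=1$. Then

$$
z_i^T|A|z_i=\beta_is^Tz_i-s^TEz_i\le|\beta_i|+\eta\|z_i\|_\mu^2.
$$

Thus $\|z_i\|_\mu^2\le w_i(1+\eta)/(1-\eta)\le9w_i/7$. The second inequality follows from $(\beta_i-\lambda_j)q_j^Tz_i=q_j^TEz_i$.

Put $r=8\eta$, $D=\max\{d_i,d_j\}$, and $d=\min\{d_i,d_j\}$. The grading inequality is trivial if $D\le2d$. It also holds if $0<D\le r\mu$, since then $D\le\Phi_r(\mu)$. In the remaining case,

$$
|\beta_i-\lambda_j|\ge D/2-\eta(D+\mu)\ge D/4,
$$

and (2.8) gives

$$
(z_i^Tq_j)^2D\le\frac{r^2}{3}\,\frac{(D+\mu)(d+\mu)}{D}
\le\frac{r^2}{3}\Big(d+\frac32\mu+\frac{\mu^2}{D}\Big)\le d+\Phi_r(\mu).\qquad∎
$$

*Proof of Theorem 2.3(b).* Take $\alpha=\lambda_k$. Every orthogonal matrix is $\mu_0$-graded. Suppose that $X$ is $\mu_{t-1}$-graded before pass $t$. By (2.5), the entries of $Y-\lambda_kI$ have moduli at most $2n\sqrt{w_iw_j}$.

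Write $\hat Y=Y+\Delta+sI$, choosing $s$ so that $\Delta_{kk}=0$. For $i\ne j$ we have $|\Delta_{ij}|\le2nu_t\sqrt{w_iw_j}$. The entry $\Delta_{ii}$ is a signed sum of the errors in the diagonal differences between positions $i$ and $k$. Every index $j$ in this range has $w_j\le w_i$, so $|\Delta_{ii}|\le4n^2u_tw_i$.

By (2.6), Lemma 2.8 applies to $E=X\Delta X^T$ with $\eta=8n^5u_t$. Hence $XZ$ is $\mu_t$-graded. After the last pass, $d_k=0$ gives $(x_k^Tq_j)^2\le\mu_T/g$ for $j\ne k$. This proves the vector bound, and (2.7) proves the other bound. ∎

*Proof of Theorem 2.4(a).* Write $\tilde Q=PW$, with $P$ symmetric positive definite and $W$ orthogonal. Set $A'=PAP$, so that $\tilde A=W^TA'W$. We have $\|P-I\|\le p_1u$, and the eigenvalues of $A'$ satisfy $|\lambda_j'-\lambda_j|\le p_1u\lambda_j$ by Ostrowski's theorem.

By (A1), after a permutation of its columns, $W$ is an ordered eigenvector matrix of a perturbation of $A'$ of norm at most $5p_1u_\ell\lambda_1'$. Apply Lemma 2.8 to $A'$ with $\alpha=0$ and $\mu=\lambda_1'$. It shows that $W$ is $\mu'$-graded for $A'$, with $\mu'\lesssim\nu$. Then (2.7) bounds $\kappa_2^S(\tilde A)$.

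Now use the weights $w_j=\lambda_j'+\mu'$. By (A2), (2.5), and (2.6), the perturbation $W\Delta W^T$ satisfies the hypothesis of Lemma 2.8 with $\eta=4n^4p_1u$. The required bound is trivial if $\eta>1/8$ or $g\le8\eta w_k$, so assume otherwise.

For $j\ne k$ we then have $|\lambda_j'-\lambda_k'|\ge g/2$ and $|\beta_k-\lambda_k'|\le g/8$. Using $\sqrt{w_jw_k}\le w_k+|\lambda_j'-\lambda_k'|$ in (2.8) gives

$$
\sin\angle(Wz_k,q_k')\lesssim u(1+w_k/g),
$$

where $q_k'$ is the $k$th eigenvector of $A'$.

Finally, $y=Pq_k'$ satisfies $(A-\lambda_k'I)y=\lambda_k'(P^{-2}-I)y$, and $|\lambda_j-\lambda_k'|\ge g/2$ for $j\ne k$. Thus $\sin\angle(y,q_k)\lesssim u\lambda_k/g$. Since $\|y-q_k'\|\le p_1u$ and $\|\hat q_k-Wz_k\|\le2p_1u$, the triangle inequality completes the proof. ∎

## 3. Attainable accuracy of the singular vectors

We now show that preconditioning on one side gains only the product of the precisions, however the larger singular values are distributed.

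### 3.1. One-sided passes and assumptions

Let $A=U\Sigma V^T\in\mathbb R^{m\times n}$, with $m\ge n\ge2$ and $\sigma_1>\dots>\sigma_n>0$. The matrices $U\in\mathbb R^{m\times n}$ and $V\in\mathbb R^{n\times n}$ are independent and Haar distributed, with orthonormal columns. Call an algorithm *one-sided* if every query has the form $e_i^TAy+a$. The SVD algorithm of [13] is one-sided, since it rounds $A$ and then $A\tilde V$.

**Theorem 3.1.** *Let $0<\delta<1$ and $p=(2mNT/\delta)^c$, with $c$ a sufficiently large absolute constant, and put $\Pi=\prod_{t=1}^T(u_t/p)$.*

*(a) If any $T$-pass algorithm returns a nonsingular $X$, then with probability at least $1-\delta$,*

$$
\kappa_2^D(AX)\ge p^{-1}\Pi\,\kappa_2(A).
$$

*(b) Let $j\ne k$ and $\sigma_j,\sigma_k\le\sigma_1/2$. If a one-sided $T$-pass algorithm returns a nonzero vector $\hat v$, then with probability at least $1-\delta$,*

$$
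\sin\angle(v_k,\hat v)\ge p^{-1}\min\Big\{1,\frac{\Pi\,\sigma_1}{|\sigma_j-\sigma_k|}\Big\}.
$$

*The same bound holds for the $k$th left singular vector.*

**Remark 3.2.** A backward stable low-precision SVD gives a numerically orthogonal $\tilde V$ with $A\tilde V=U'\Sigma'+E$, where $U'$ has orthonormal columns, $\Sigma'$ is diagonal, and $\|E\|\lesssim u_\ell\sigma_1$. If $D$ contains the column norms of $A\tilde V$, then

$$
\|Dx\|\le\|\Sigma'x\|+\|E\|\|x\|\le\|A\tilde Vx\|+2\|E\|\|x\|.
$$

Hence $\kappa_2^D(A\tilde V)\lesssim1+u_\ell\kappa_2(A)$, matching part (a) with $T=1$.

Suppose also that $\sigma_n\le u_\ell\sigma_1$, $\sigma_{n-1}\le3\sigma_n$, and $u_\ell\le1/6$. The second bound in (1.1) for $k=n$ is then of order $uu_\ell\sigma_1/(\sigma_{n-1}-\sigma_n)$. Whenever it applies and is below 1, part (b) shows that it is optimal among one-sided two-pass algorithms with $N=mn$.

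### 3.2. Bounding the error from below

*Proof of Theorem 3.1(a).* Write $A=OH$, with $O=UV^T$ and $H=V\Sigma V^T$. The matrices $O$ and $V$ are independent. Conditional on $O$, every query is affine in $H$.

Apply Proposition 2.7 to $H$ with $k=n$ and the states $(1,\{n\},r_1\cdots r_t)$. Since $\kappa_2^D(AX)^2=\kappa_2^S(X^TH^2X)$, inequality (2.4) applied to $H^2$ gives $\kappa_2^D(AX)\ge(\sigma_1/\sigma_n)\theta_T/p_0$. ∎

*Proof of Theorem 3.1(b).* Put $J=\{j,k\}$, $K=J\cup\{1\}$, $r_t=\gamma^5u_t/(16\sqrt m)$, and $\theta_t=r_1\cdots r_t$, with $\theta_0=1$.

For $t<T$, let $G_t$ and $G_t'$ be rotations (2.2) with $l=1$, independent directions $z$ and $z'$, and a common angle uniform on $[0,\theta_t]$. Let $G_T=G_T'$ rotate the $(j,k)$ plane through an angle uniform on $[0,\theta_*]$, where

$$
\theta_*=\min\{1,\theta_T\sigma_1/|\sigma_j-\sigma_k|\}.
$$

Starting from independent Haar matrices, set $U_{t+1}=U_tG_t'$, $V_{t+1}=V_tG_t$, and $A_t=U_t\Sigma V_t^T$. Take $A=A_{T+1}$ and use the simulated run of Proposition 2.7.

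An entry of a uniform unit vector in $\mathbb R^m$, $m\ge3$, has modulus below $\gamma/\sqrt m$ with probability at most $\gamma$. Outside an event of probability $2mT\gamma$, columns $1$ and $j$ of $U_0,\dots,U_{T-1}$ therefore have no such entry.

For a query $f(A)=e_i^TAy+\text{const}$ in pass $t$, put $a=U_{t-1}^Te_i$ and $b=V_{t-1}^Ty$. As a function $h$ of the angle of $G_{t-1}$, the value $f(A_t)$ is a trigonometric polynomial of degree at most 2. With $\xi=a_1b_J$ and $\eta=b_1a_J$,

$$
h'(0)=z^T(\sigma_1\xi-\Sigma_{JJ}\eta)+z'^T(\sigma_1\eta-\Sigma_{JJ}\xi).
$$

Since $\|\Sigma_{JJ}\|\le\sigma_1/2$, one of the two vectors in parentheses has norm at least

$$
\tfrac14\sigma_1(\|\xi\|+\|\eta\|)\ge\frac{\gamma\sigma_1\|b_K\|}{4\sqrt m}.
$$

The cosine of a uniform angle lies in a given interval of length $2\gamma$ with probability at most $\sqrt\gamma$. Conditioning on the other direction, we obtain $|h'(0)|\ge\gamma^2\sigma_1\|b_K\|/(4\sqrt m)$ except with that probability. By Lemma 2.5, outside a further event of probability $C\gamma^{1/4}$, rounding is constant within distance

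$$
\frac{\gamma^5u_t\theta_{t-1}\sigma_1\|b_K\|}{4\sqrt m}=4\theta_t\sigma_1\|b_K\|
$$

of $f(A_t)$.

All rotations act within $K$ and preserve $\|b_K\|$. Stage $s<T$ changes $f$ by at most $2\theta_s\sigma_1\|b_K\|$. Stage $T$ changes it by at most $\theta_*|\sigma_j-\sigma_k|\,\|b_K\|\le\theta_T\sigma_1\|b_K\|$. Summing from $s=t$ gives $|f(A)-f(A_t)|\le4\theta_t\sigma_1\|b_K\|$.

With $\gamma=(\delta/(CmNT))^4$, the true and simulated runs thus coincide with probability at least $1-\delta/2$. The last stage rotates both $k$th singular vectors independently of the simulated output. As in Proposition 2.7, the error is below $\gamma\theta_*$ with probability at most $\pi\gamma$. ∎

## 4. Examples

### 4.1. Varying the spectrum

Normalize $\mu_0=1$. For one pass, (2.1) gives the classical absolute-gap error $\min\{1,u_1/g\}$. For several passes, the answer also depends on the distances between $g$ and 1.

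If each of $u_1,\ u_1u_2,\dots,\ u_1\cdots u_{T-1}$ occurs among the $d_j$, then $\mu_t=u_1\cdots u_t$ for $t<T$, and

$$
\varepsilon_k(\mathbf u)=\min\{1,\ u_1\cdots u_T/g\}.
$$

If instead the only distances are $1$ and $g\le u_1^2\cdots u_{T-1}^2$, then

$$
\varepsilon_k(\mathbf u)=\min\{1,\ u_1^2\cdots u_{T-1}^2u_T/g\}.
$$

Thus the same gap and norm can require about twice as many passes for one spectrum as for another. In the second case the order of the precisions matters, and the lowest should be used last.

### 4.2. One-sided and two-sided preconditioning

Let $m=n=3$ and $\Sigma=\operatorname{diag}(1,2u_\ell^2,u_\ell^2)$, with $u\le u_\ell$ and $u_\ell$ sufficiently small. By Theorem 3.1(b), a one-sided two-pass algorithm with boundedly many queries typically has error $\gtrsim u/u_\ell$ in $v_3$.

Now apply Algorithm 1 to $\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$. At the eigenvalue $u_\ell^2$, the recursion gives $\mu_1=O(u_\ell^2)$ and $\mu_2=O(u^2u_\ell^2)$, so $v_3$ is obtained with error $O(u)$. Two-sided queries therefore gain a factor $u_\ell$ that is unavailable to every one-sided algorithm.

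### 4.3. Working-precision inputs

The scaled condition number bounds for preconditioners computed from the low-precision copy persist when $A$ is replaced by $\hat A=\operatorname{fl}_u(A)$, provided that $u\le u_\ell/2$ and $2\sqrt n\,u\kappa_2(A)\le1$. Indeed, $\|\hat A-A\|\le\sigma_{\min}(A)/2$, so the scaled condition numbers change by at most a constant factor. The copy is now a double rounding of $A$, which Appendix B also covers.

The vector error $u\nu/g$ can occur for such inputs too. Let $u_\ell$, $\tau$, and $g$ be powers of two with $u\le g\le\tau\le u_\ell/16$ and $u_\ell\le1/4$. Put $\beta=uu_\ell/8$ and

$$
B_0=\operatorname{diag}(u_\ell,4\tau,\tau+g,\tau),\qquad
A=[1]\oplus\big(B_0+\beta(e_3e_4^T+e_4e_3^T)\big).
$$

This is a working-precision matrix with $\nu=u_\ell$. The gap at its smallest eigenvalue lies in $[g,2g]$.

Let $H$ be the Sylvester–Hadamard matrix of order 4 divided by 2. The preconditioner $\tilde Q=[1]\oplus H$ is exactly orthogonal and diagonalizes $[1]\oplus0$, so it satisfies (A1).

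The entries of $HB_0H$ are multiples of $g/4$ in $(u_\ell/8,u_\ell/2)$. The floating-point spacing there is $uu_\ell/4$ or $uu_\ell/2$, so these entries are representable. The term containing $\beta$ changes each by at most $uu_\ell/16$ and is lost in rounding. Hence

$$
\operatorname{fl}_u(\tilde A)=[1]\oplus HB_0H.
$$

Even an exact eigensolver then returns $\hat q_5=\pm e_5$, and

$$
\sin\angle(q_5,\hat q_5)=\sin\big(\tfrac12\arctan(2\beta/g)\big)\ge\frac{u\nu}{16g}.
$$

Since $\kappa_2^S(A)<2$, the bound of [4] for $A$ itself is only of order $u\tau/g$. This preconditioner loses a factor $u_\ell/\tau$, which quantifies a drawback of global orthogonal preconditioning noted in [10].

## 5. Conclusion

For algorithms that see a real symmetric matrix through rounded affine queries, the recursion (2.1) determines the attainable accuracy of each simple eigenvector, up to polynomial factors in the error and the precisions. Under Assumption 2.2, the eigenvector bound of [13] can be improved by measuring the effect of the preconditioner against $\lambda_k$ instead of $\lambda_n$. For $\lambda_k\le\nu/4$, no two-pass algorithm improves the resulting gap term. For Haar distributed singular vectors, no preconditioner computed at precision $u_\ell$ brings the one-sided scaled condition number below order $u_\ell\kappa_2(A)$.

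The best dependence on the dimension and the extension to invariant subspaces are not addressed here.

## Appendix A. Inequalities for trigonometric polynomials

**Lemma A.1.** *Let $h$ be a real trigonometric polynomial of degree at most 2, let $0<\theta\le1$, and write $\|h\|_\infty=\max_{[0,\theta]}|h|$. For $\phi$ uniform on $[0,\theta]$ and $\gamma>0$,*

$$
\theta\|h'\|_\infty\le C\|h\|_\infty,\qquad
\Pr(|h(\phi)|<\gamma\|h\|_\infty)\le C\gamma^{1/4}.
$$

*If $h$ is not constant, it takes each value at most four times on $[0,\theta]$.*

*Proof.* The substitution $x=\tan(\phi/2)$ has derivative in $[1/2,1]$ on $[0,\theta]$, and it gives $h=P(x)/(1+x^2)^2$ with $\deg P\le4$. On an interval $I$, Markov's inequality gives $\|P'\|_\infty\le32\|P\|_\infty/|I|$. Remez's inequality shows that $\{|P|<\gamma\|P\|_\infty\}$ has measure at most $4\gamma^{1/4}|I|$; see [1] for both. These give the first two claims. The last follows by counting the roots of $P(x)-a(1+x^2)^2$. ∎

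## Appendix B. Proof of Lemma 2.5

The function $\operatorname{fl}_u$ is constant on every interval containing neither zero nor a point at which it switches value. We use only the fact that distinct switching points $s,s'$ satisfy

$$
|s-s'|\ge\tfrac12u\min\{|s|,|s'|\}.\tag{B.1}
$$

This holds whenever each switching point lies in the middle half of the gap between consecutive floating-point numbers, because both gaps adjacent to a floating-point number $x$ have length at least $u|x|$. It therefore holds for rounding to nearest, and also for double rounding through a format with at least one more bit.

Put $K=\theta\|h'\|_\infty$. The case $K=0$ is trivial. Lemma A.1 gives $K\le C\|h\|_\infty$ and $\rho\le C\gamma^3uK$. We may assume that $\gamma$ is small enough for $\rho\le\gamma K/2$, since otherwise the claim holds after enlarging $C$.

By Lemma A.1 applied to $h$ and $h'$, outside an event of probability $C\gamma^{1/4}$,

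$$
|h(\phi)|\ge\gamma K,\qquad \theta|h'(\phi)|\ge\gamma K.\tag{B.2}
$$

Under (B.2), the interval $[h(\phi)-\rho,h(\phi)+\rho]$ avoids zero. Any switching point in it has modulus at least $\gamma K/2$ and lies in a fixed interval of length $2K$, since the range of $h$ has length at most $K$. By (B.1), there are at most $1+8/(u\gamma)\le9/(u\gamma)$ such points.

For each such point $s$, a change of variables and the last claim of Lemma A.1 give

$$
\Pr\big(|h(\phi)-s|\le\rho\ \text{ and }\ \theta|h'(\phi)|\ge\gamma K\big)\le\frac{8\rho}{\gamma K}.
$$

Summing over $s$ gives at most $72\rho/(u\gamma^2K)\le C\gamma$, which proves the lemma. ∎
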